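\documentclass[journal,draftcls,onecolumn,11pt,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{A Reduction From Noisy Channels to Cleaner Ones for Decoding Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a decoder for Reed-Muller (RM) codes over one binary symmetric channel (BSC), however small its positive crossover probability, can be converted into a decoder for RM codes of lower order over any other BSC. Suppose that a decoder for $\RM(m,R)$ over the $\BSC(p_0)$ has a bit error probability that is below $p_0$ by an inverse polynomial in the blocklength $2^m$. With polynomially many calls to it, we decode $\RM(M,r)$ over the $\BSC(p)$, for any $p<1/2$. Here $M$ is a constant multiple of $m$, the order $r\geq 1$ is at most $(1-2p)R/\log_2(2/p_0)$, and the block error probability is at most $\exp(-2^{M/2})$ for large $m$. It follows that the growth exponent of the largest order decodable in polynomial time is the same for all binary-input discrete memoryless channels (DMCs) that have positive capacity and no zero transition probability. It also follows that a polynomial-time decoder achieving a positive rate over a single BSC would give polynomial-time decoders for orders linear in $m$ over every binary-input DMC of positive capacity. Whether such a decoder exists remains open.
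\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Reed-Muller code $\RM(m,r)$ consists of the truth tables of the $m$-variate binary polynomials of degree at most $r$ \cite{reed,muller}. Under optimal decoding, these codes achieve the capacity of the binary erasure channel \cite{kud} and of every binary-input memoryless symmetric (BMS) channel \cite{reeves,abbesandon}. A positive rate requires an order of at least $m/2-O(\sqrt m)$.

Over a fixed binary symmetric channel (BSC), the known efficient decoders reach much smaller orders. The guarantees for Dumer's recursive algorithms \cite{dumer} stop at orders logarithmic in $m$. Rameshwar and Lalitha \cite{rl} proved that the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} also succeeds up to roughly logarithmic order. The algebraic decoder of Saptharishi, Shpilka and Volk \cite{ssv} reaches order $c\sqrt m$, where $c$ depends on the crossover probability. To our knowledge, this is still the largest order decodable in polynomial time over any fixed BSC. Recent work has applied that decoder to noisy $k$-XOR \cite{blrs}, and has achieved capacity efficiently with tensor products of RM codes \cite{tensor}.

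Three questions are raised in \cite{rl}. What is the largest order that RPA can decode? Can it achieve a positive rate? Do the results carry over to BMS channels, or to general discrete memoryless channels (DMCs)? The logarithmic-order guarantee has since been extended to BMS channels \cite{frl}. The questions make sense for any efficient decoder, and one might expect their answers to depend strongly on the channel. A decoder for a noisy BSC always gives a decoder for a cleaner one, since the receiver can add noise. There is no equally simple way to go in the other direction. It is therefore conceivable that a positive rate is efficiently achievable at crossover probability $10^{-6}$, while order $\sqrt m$ is the limit at crossover probability $0.4$.

In this paper, we rule out such a scenario. We convert an \emph{arbitrary} decoder for RM codes over one BSC into a decoder over any other, using it only as a subroutine. For a fixed pair of channels, the order shrinks by a constant factor and the number of variables grows by a constant factor. The given decoder may be very weak: it is enough that it lowers the bit error probability by an inverse polynomial in the blocklength. Thus the growth exponent of the largest efficiently decodable order is one number, shared by all BSCs. Further, achieving a positive rate over even one BSC is at least as hard as decoding linear orders over all of them. We know of no earlier reduction of this kind for RM codes.

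The proof constructs a noise vector whose flip probability at each coordinate depends on the values there of $T$ hidden random codewords of order $r$. The dependence on each codeword is so mild that it can be simulated from a very noisy copy of that codeword. Hence, any algorithm that tells this noise from i.i.d.\ noise can also tell very noisy codewords from uniformly random words. On the other hand, the \emph{product} of the hidden codewords has order at most $Tr$, and we arrange that adding it to the noise changes the average flip probability. This addition is invisible once a random codeword of order $Tr$ is transmitted. A chain of such changes connects the clean BSC to pure noise, and an algorithm for the clean BSC must notice one of the links. The result is a test for the noisy BSC. We turn the test into a decoder by taking majority votes over subspaces, much as RPA does, with restrictions in place of projections.

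Several ingredients are borrowed. Building up a large bias from many small pseudorandom steps is the idea behind the polarizing random walks of \cite{chhl}. Our smoothness condition is that of differential privacy, and its relation to the BSC is standard (see \cite{kov}). Products of codewords are also central to \cite{ssv}, although they are used differently there. The passage from tests to predictors is Yao's hybrid argument \cite{yao}, and voting over subspaces with a common intersection follows Abbe and Sandon \cite{abbesandon}. The new ingredient is the change of noise level in Section~\ref{sec:noise}.

Our result is a reduction. It does not by itself decode any order beyond those of \cite{ssv}, and the codes it decodes have vanishing rate even if the given code has positive rate.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $N=2^m$. Words in $\{0,1\}^N$ are indexed by the points $\mathbf{x}\in\{0,1\}^m$, which are ordered lexicographically. Addition modulo $2$ is denoted by $\oplus$, and $\mathbf{1}$ is the all-ones vector. For a bit $b$, we put $b^\pm=(-1)^b$. The law of $N$ independent Bernoulli$(q)$ bits is $\Ber^{\otimes N}(q)$.

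Throughout, $p_0\in(0,\frac12)$ is the crossover probability at which an algorithm is given, and $p\in(0,\frac12)$ is the one at which we wish to decode. We set
\begin{equation}
\label{eq:T}
\epsilon:=1-2p,\qquad \theta:=\frac{p}{1-p},\qquad
T:=1+\left\lceil\frac{\log_2\frac{1}{2p_0}}{\log_2(1+\epsilon)}\right\rceil .
\end{equation}
Since $\log_2(1+\epsilon)\geq\epsilon$ on $[0,1]$, we have
\begin{equation}
\label{eq:Tbound}
T\leq 2+\frac1\epsilon\log_2\frac{1}{2p_0}\leq \frac{1}{\epsilon}\log_2\frac{2}{p_0}.
\end{equation}

\subsection{Reed-Muller Codes}

\begin{definition}[see {\cite[Ch.~13]{mws}}]
For $0\leq r\leq m$, the code $\RM(m,r)$ is the set of words $(f(\mathbf{x}):\mathbf{x}\in\{0,1\}^m)$, where $f\in\mathbb{F}_2[x_1,\ldots,x_m]$ has degree at most $r$.
\end{definition}

This is a linear code. We use two further properties, both immediate from the definition.
\begin{enumerate}
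\item[(P1)] If $Tr\leq R\leq m$, then the coordinatewise product of $T$ codewords of $\RM(m,r)$ lies in $\RM(m,R)$.
\item[(P2)] If $\mathbf{c}\in\RM(M,r)$, $r\leq m$, and $\ell:\{0,1\}^m\to\{0,1\}^M$ is affine, then $(c_{\ell(\mathbf{x})}:\mathbf{x}\in\{0,1\}^m)$ lies in $\RM(m,r)$.
\end{enumerate}

\subsection{System Model, Decoders and Tests}

All algorithms are randomized, and they know the code and channel parameters. An arithmetic operation on these parameters, or the toss of a coin with a computed bias, counts as one step. (Rounding the biases to polynomially many bits changes all probabilities by exponentially small amounts.) Polynomial time means time polynomial in the blocklength.

\subsubsection{Channels}
All our DMCs have input alphabet $\{0,1\}$ and a finite output alphabet. The next two standard lemmas compare them with the BSC.

\begin{lemma}
\label{lem:degrade}
Let $W$ be a DMC with $W(y|b)\geq\theta\, W(y|1-b)$ for all outputs $y$ and inputs $b$. Then
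\[
K_W(y|b):=\frac{(1-p)W(y|b)-p\,W(y|1-b)}{1-2p}
\]
is a DMC, and the $\BSC(p)$ followed by $K_W$ is the channel $W$. On a uniformly random input, the output of $K_W$ has law $\frac12(W(\cdot|0)+W(\cdot|1))$.
\end{lemma}
\begin{proof}
The hypothesis says that $K_W(y|b)\geq0$, and these numbers sum to $1$ over $y$. Direct substitution gives $(1-p)K_W(y|b)+pK_W(y|1-b)=W(y|b)$ and $K_W(y|0)+K_W(y|1)=W(y|0)+W(y|1)$.
\end{proof}

In particular, a DMC with no zero transition probability can be simulated from a BSC with a small enough positive crossover probability.

\begin{lemma}
\label{lem:tobsc}
A DMC of positive capacity can be turned into a BSC with crossover probability in $(0,\frac12)$ by processing its output.
\end{lemma}
\begin{proof}
There is a set of outputs whose probabilities $a_0,a_1$ under the inputs $0,1$ satisfy $a_0<a_1$. Replace the output by the indicator of this set. If $a_0+a_1\geq1$, keep a $1$ with probability $1/(a_0+a_1)$ and otherwise change it to $0$. This gives a BSC with crossover probability $a_0/(a_0+a_1)<\frac12$. If $a_0+a_1<1$, keep a $0$ with probability $1/(2-a_0-a_1)$ and otherwise change it to $1$. The crossover probability is then $(1-a_1)/(2-a_0-a_1)<\frac12$. If the resulting BSC is noiseless, follow it by the $\BSC(\frac14)$.
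\end{proof}

\subsubsection{Decoders and Tests}
Let a uniformly random codeword $\mathbf{C}$ be transmitted, and let a decoder output a word $\widehat{\mathbf{C}}$, which need not be a codeword. Its block and bit error probabilities are
\[
P_{\rm err}:=\Pr[\widehat{\mathbf{C}}\neq\mathbf{C}],\qquad
P_{\rm bit}:=\frac1N\sum_{\mathbf{x}}\Pr[\widehat{C}_{\mathbf{x}}\neq C_{\mathbf{x}}].
\]
A sequence of codes $\RM(m,r(m))$ is \emph{efficiently decodable} over a channel if some polynomial-time decoder has $P_{\rm err}\to0$ as $m\to\infty$.

Let $\mathcal{D}(m,r,p)$ be the law of $\mathbf{C}\oplus\bnu$, where $\mathbf{C}$ is uniform on $\RM(m,r)$ and $\bnu\sim\Ber^{\otimes N}(p)$ is independent of $\mathbf{C}$. Let $\mathcal{U}$ be the uniform law on $\{0,1\}^N$.

\begin{definition}
A \emph{test} is an algorithm $\mathsf{A}$ that maps a word to a bit. Its \emph{advantage} for $\RM(m,r)$ over the $\BSC(p)$ is
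\[
\Pr_{\mathbf{Y}\sim\mathcal{D}(m,r,p)}[\mathsf{A}(\mathbf{Y})=1]-\Pr_{\mathbf{Y}\sim\mathcal{U}}[\mathsf{A}(\mathbf{Y})=1].
\]
\end{definition}

Over the $\BSC(p_0)$, returning the received word gives $P_{\rm bit}=p_0$. Any decoder that does better yields a test.

\begin{lemma}
\label{lem:dectotest}
Suppose that a decoder for $\RM(m,R)$ over the $\BSC(p_0)$ has $P_{\rm bit}\leq p_0-\delta$. Then one call to it gives a test for the same code and channel with advantage at least $(1-2p_0)\delta$.
\end{lemma}
\begin{proof}
The test picks $\mathbf{x}$ uniformly at random, replaces $Y_{\mathbf{x}}$ by a fresh uniform bit, and runs the decoder. It outputs $1$ if the decoded bit at $\mathbf{x}$ equals the original $Y_{\mathbf{x}}$. Under $\mathcal{U}$, this happens with probability $\frac12$.

For the decoder run on an unmodified word $\mathbf{Y}$, write
\[
\E[\widehat{C}^\pm_{\mathbf{x}}\mid\mathbf{Y}]=Y^\pm_{\mathbf{x}}\,g_{\mathbf{x}}+h_{\mathbf{x}},
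\]
where $g_{\mathbf{x}},h_{\mathbf{x}}\in[-1,1]$ depend only on the coordinates of $\mathbf{Y}$ other than $\mathbf{x}$. Let $\mathbf{Y}=\mathbf{C}\oplus\bnu\sim\mathcal{D}(m,R,p_0)$, and let all expectations below include the choice of $\mathbf{x}$. Since $\nu_{\mathbf{x}}$ is independent of $\mathbf{C}$ and of the other noise bits,
\[
1-2p_0+2\delta\leq\E[\widehat{C}^\pm_{\mathbf{x}}C^\pm_{\mathbf{x}}]
=(1-2p_0)\E[g_{\mathbf{x}}]+\E[h_{\mathbf{x}}C^\pm_{\mathbf{x}}].
\]
Hence $\E[h_{\mathbf{x}}C^\pm_{\mathbf{x}}]\geq2\delta$. After the replacement, the conditional mean of the decoded sign is $h_{\mathbf{x}}$. The test therefore outputs $1$ with probability
\[
\tfrac12+\tfrac12\E[h_{\mathbf{x}}Y^\pm_{\mathbf{x}}]
=\tfrac12+\tfrac12(1-2p_0)\E[h_{\mathbf{x}}C^\pm_{\mathbf{x}}]
\geq\tfrac12+(1-2p_0)\delta.\qedhere
\]
\end{proof}

\section{Main Results}
\label{sec:main}

Our main theorem holds at finite blocklengths and assumes nothing about how the given algorithm works. By Lemma~\ref{lem:dectotest}, it applies to decoders as well as to tests.

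\begin{theorem}
\label{thm:main}
Let $p_0,p\in(0,\frac12)$, and let $T$ be as in \eqref{eq:T}. Let $r\geq1$, $Tr\leq R\leq m$ and $M\geq2m$. Suppose that a test $\mathsf{A}$ has advantage at least $\alpha>0$ for $\RM(m,R)$ over the $\BSC(p_0)$. Then there is a decoder for $\RM(M,r)$ over the $\BSC(p)$ whose block error probability, for every transmitted codeword, is at most
\[
2^M\cdot\exp\left(-\frac{\alpha^2}{T^2}\cdot 2^{M-3m-2T-1}\right).
\]
The decoder makes $2^{2M-m}$ calls to $\mathsf{A}$ and takes $2^{O(M)}$ further steps.
\end{theorem}

In the following asymptotic form, both crossover probabilities may vary with the blocklength.

\begin{corollary}
\label{cor:asymptotic}
Fix an integer $a\geq1$, and put $L=16+4a$. Suppose that, for all large $m$, a polynomial-time test has advantage at least $2^{-am}$ for $\RM(m,R(m))$ over the $\BSC(p_0(m))$. Then there is a polynomial-time decoder with the following property. For all large $M$, all $p\in(0,\frac12)$, and all orders
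\[
1\leq r\leq\frac{(1-2p)\,R(m)}{\log_2(2/p_0(m))},\qquad\text{where } m=\lfloor M/L\rfloor,
\]
it decodes $\RM(M,r)$ over the $\BSC(p)$ with $P_{\rm err}\leq\exp(-2^{M/2})$.
\end{corollary}
\begin{proof}
By \eqref{eq:Tbound}, we have $Tr\leq R(m)\leq m$, so Theorem~\ref{thm:main} applies. As $T\leq m$, we have $T^22^{2T}\leq2^{4m}$. Since $M/2\geq(8+2a)m$, it follows that
\[
\frac{\alpha^2}{T^2}\cdot2^{M-3m-2T-1}\geq2^{M-(7+2a)m-1}\geq2^{M/2+m-1}.
\]
For large $M$, the extra factor $2^{m-1}$ in the exponent absorbs the prefactor $2^M$.
\end{proof}

We next turn to the largest decodable order and its dependence on the channel. For a DMC $W$, define
\[
\kappa(W):=\sup\left\{\kappa\in[0,1]:\ \RM(m,\lfloor m^\kappa\rfloor)\text{ is efficiently decodable over }W\right\}.
\]

\begin{corollary}
\label{cor:dmc}
Let $W_0$ be a DMC with no zero transition probability, and let $W$ be a DMC of positive capacity. There is a constant $c=c(W_0,W)>0$ with the following property. If $\RM(m,R(m))$ is efficiently decodable over $W_0$, and $r(m)\leq c\,R(\lfloor m/20\rfloor)$ for all large $m$, then $\RM(m,r(m))$ is efficiently decodable over $W$.

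Consequently, $\kappa(W)$ takes the same value for all DMCs that have positive capacity and no zero transition probability.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:degrade}, a decoder for $W_0$ gives one for the $\BSC(p_0)$, for some constant $p_0\in(0,\frac12)$. For large $m$, it has $P_{\rm bit}\leq P_{\rm err}\leq p_0/2$. Lemma~\ref{lem:dectotest} then gives a test with constant advantage. By Lemma~\ref{lem:tobsc}, $W$ can be turned into a $\BSC(p)$ with constant $p$. Now apply Corollary~\ref{cor:asymptotic} with $a=1$, and take $c=(1-2p)/\log_2(2/p_0)$. The case $r(m)=0$ is handled by a majority vote.

If $0\leq\kappa'<\kappa\leq1$, then $\lfloor m^{\kappa'}\rfloor\leq c\lfloor\lfloor m/20\rfloor^{\kappa}\rfloor$ for large $m$. Hence $\kappa(W)\geq\kappa(W_0)$. When both channels satisfy both hypotheses, their roles can be exchanged.
\end{proof}

By \cite{ssv}, the common value of $\kappa$ lies in $[\frac12,1]$. The restriction on $W_0$ is significant. Over the erasure channel, RM codes of positive rate are decoded by Gaussian elimination \cite{kud}. Allowing $W_0$ to be an erasure channel would thus amount to decoding linear orders over the BSC outright.

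Our last corollary concerns positive rates.

\begin{corollary}
\label{cor:rate}
Suppose that the codes $\RM(m,R(m))$ have rates bounded away from zero and are efficiently decodable over the $\BSC(p_0(m))$. Let $W$ be any DMC of positive capacity.
\begin{enumerate}
\item[(i)] If $p_0\in(0,\frac12)$ is constant, then $\RM(m,\lfloor\gamma m\rfloor)$ is efficiently decodable over $W$ for some $\gamma>0$.
\item[(ii)] If $p_0(m)\leq\frac14$ and $\log_2(1/p_0(m))=o(\sqrt m)$, then $\RM(m,\lfloor K\sqrt m\rfloor)$ is efficiently decodable over $W$ for every constant $K>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Hoeffding's inequality \cite{hoeffding}, an RM code of order less than $m/3$ has rate at most $e^{-m/18}$. Hence $R(m)\geq m/3$ for large $m$, and (i) follows from Corollary~\ref{cor:dmc}.

For (ii), modify the decoder so that it returns the received word whenever its estimate differs from that word in more than $2p_0N$ positions. By the Chernoff bound, the noise has weight at most $2p_0N$, except with probability at most $e^{-p_0N/3}$. For such noise, a correct estimate is kept, and every output is within distance $4p_0N$ of the transmitted codeword. Thus, for large $m$,
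\[
P_{\rm bit}\leq4p_0P_{\rm err}+e^{-p_0N/3}\leq p_0/2,
\]
where $P_{\rm err}$ refers to the original decoder. Lemma~\ref{lem:dectotest} gives a test with advantage at least $p_0/4\geq2^{-m}$. We conclude by Lemma~\ref{lem:tobsc} and Corollary~\ref{cor:asymptotic}, since $R(m)/\log_2(2/p_0(m))$ grows faster than $\sqrt m$.
\end{proof}

Part (ii) shows that correcting even a fraction $2^{-o(\sqrt m)}$ of random errors at a positive rate would improve on \cite{ssv} over every fixed BSC. Since Theorem~\ref{thm:main} uses $\mathsf{A}$ only as a subroutine, all three corollaries also hold with quasi-polynomial time in place of polynomial time. In that form they apply to the RPA decoder at growing orders.

It is useful to compare the factor $1-2p$ in Corollary~\ref{cor:asymptotic} with \cite{ssv}. For a small fixed $\epsilon=1-2p$, the decoder of \cite{ssv} handles orders proportional to $\epsilon\sqrt m$. Corollary~\ref{cor:asymptotic} recovers this dependence on $\epsilon$ from the performance of that decoder at a single crossover probability. A reduction with an asymptotically better dependence on $\epsilon$ would therefore give a decoder stronger than that of \cite{ssv}.

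\subsection{Organization of the Paper}

Section~\ref{sec:noise} converts a test for the $\BSC(p_0)$ into a test for the $\BSC(p)$ at the same blocklength. Section~\ref{sec:decode} converts the new test into a decoder and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:loss} shows that, for $p$ near $\frac12$, the factor $T$ is close to the best possible for constructions of our type.

\section{Changing the Noise Level}
\label{sec:noise}

In this section, we fix $r\geq1$ and $R$ with $Tr\leq R\leq m$, and prove the following theorem.

\begin{theorem}
\label{thm:test}
Suppose that $\mathsf{A}$ has advantage at least $\alpha>0$ for $\RM(m,R)$ over the $\BSC(p_0)$. Then there is a test $\mathsf{B}$ with advantage at least
\[
\frac{\epsilon\,\alpha}{T\,2^{T+1}}
\]
for $\RM(m,r)$ over the $\BSC(p)$. It makes one call to $\mathsf{A}$ and takes $N^{O(1)}$ further steps.
\end{theorem}

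\subsection{The Simulation Step}

\begin{definition}
\label{def:smooth}
A \emph{profile} is a function $\pi:\{0,1\}^T\to[0,1]$. Its \emph{mean} is $\overline{\pi}:=2^{-T}\sum_{\mathbf{u}}\pi(\mathbf{u})$. The profile is \emph{$p$-smooth} if, whenever $\mathbf{u}$ and $\mathbf{v}$ differ in exactly one position,
\begin{equation}
\label{eq:smooth}
\pi(\mathbf{u})\geq\theta\,\pi(\mathbf{v})\qquad\text{and}\qquad1-\pi(\mathbf{u})\geq\theta\,(1-\pi(\mathbf{v})).
\end{equation}
\end{definition}

A profile defines a noise vector $\bnu_\pi\in\{0,1\}^N$ as follows. Draw $\mathbf{C}^{(1)},\ldots,\mathbf{C}^{(T)}$ independently and uniformly from $\RM(m,r)$. Given these hidden codewords, the coordinates of $\bnu_\pi$ are independent, and the coordinate $\mathbf{x}$ equals $1$ with probability $\pi(C^{(1)}_{\mathbf{x}},\ldots,C^{(T)}_{\mathbf{x}})$.

For $0\leq i\leq T$, let $\pi_i(u_1,\ldots,u_i)$ be the average of $\pi$ over its last $T-i$ arguments. Thus $\pi_0=\overline{\pi}$ and $\pi_T=\pi$. For $i\in[T]$ and $\mathbf{u}\in\{0,1\}^{i-1}$, let $W_{\mathbf{u}}$ be the binary-output channel with
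\[
W_{\mathbf{u}}(1|b)=\pi_i(\mathbf{u},b).
\]
If $\pi$ is $p$-smooth, then averaging \eqref{eq:smooth} over the last $T-i$ arguments shows that $W_{\mathbf{u}}$ satisfies the hypothesis of Lemma~\ref{lem:degrade}. Hence Algorithm~\ref{alg:simulate} is well defined.

\begin{algorithm}[t]
\caption{Producing a noise vector from a received word}
\label{alg:simulate}
\begin{algorithmic}[1]
\Procedure{Simulate}{$\mathbf{Y},\pi$}
\State Pick $i\in[T]$ uniformly at random.
\State Draw $\mathbf{C}^{(1)},\ldots,\mathbf{C}^{(i-1)}$ independently and uniformly from $\RM(m,r)$.
\For{$\mathbf{x}\in\{0,1\}^m$}
\State Set $\mathbf{u}\gets(C^{(1)}_{\mathbf{x}},\ldots,C^{(i-1)}_{\mathbf{x}})$.
\State Obtain $E_{\mathbf{x}}$ by passing $Y_{\mathbf{x}}$ through $K_{W_{\mathbf{u}}}$, using fresh randomness.
\EndFor
\State Return $\mathbf{E}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next lemma shows that telling $\bnu_\pi$ from i.i.d.\ noise of the same mean is at least as hard as testing over the $\BSC(p)$.

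\begin{lemma}
\label{lem:hybrid}
Let $\pi$ be $p$-smooth. Let $\mathbf{E}_{\mathcal{D}}$ and $\mathbf{E}_{\mathcal{U}}$ be the outputs of Algorithm~\ref{alg:simulate} for $\mathbf{Y}\sim\mathcal{D}(m,r,p)$ and $\mathbf{Y}\sim\mathcal{U}$, respectively. Then, for every $F:\{0,1\}^N\to\mathbb{R}$,
\[
\E[F(\mathbf{E}_{\mathcal{D}})]-\E[F(\mathbf{E}_{\mathcal{U}})]
=\frac1T\left(\E[F(\bnu_\pi)]-\E_{\bnu\sim\Ber^{\otimes N}(\overline{\pi})}[F(\bnu)]\right).
\]
\end{lemma}
\begin{proof}
For $0\leq i\leq T$, let $\mathcal{H}_i$ be the law of the noise defined like $\bnu_\pi$, but from $i$ hidden codewords and the function $\pi_i$. Then $\mathcal{H}_0=\Ber^{\otimes N}(\overline{\pi})$, and $\mathcal{H}_T$ is the law of $\bnu_\pi$. Fix the index $i$ chosen by the algorithm.

Suppose that $\mathbf{Y}\sim\mathcal{D}(m,r,p)$, and call the transmitted codeword $\mathbf{C}^{(i)}$. It is uniform and independent of the codewords drawn by the algorithm. Given $\mathbf{C}^{(1)},\ldots,\mathbf{C}^{(i)}$, the output bits are independent. By Lemma~\ref{lem:degrade}, the bit $E_{\mathbf{x}}$ equals $1$ with probability
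\[
W_{\mathbf{u}}(1|C^{(i)}_{\mathbf{x}})=\pi_i(C^{(1)}_{\mathbf{x}},\ldots,C^{(i)}_{\mathbf{x}}).
\]
So the output has law $\mathcal{H}_i$.

Suppose instead that $\mathbf{Y}\sim\mathcal{U}$. Given $\mathbf{C}^{(1)},\ldots,\mathbf{C}^{(i-1)}$, the output bits are again independent. By Lemma~\ref{lem:degrade}, $E_{\mathbf{x}}$ equals $1$ with probability $\frac12(\pi_i(\mathbf{u},0)+\pi_i(\mathbf{u},1))=\pi_{i-1}(\mathbf{u})$. So the output has law $\mathcal{H}_{i-1}$.

The left-hand side of the claim is therefore $\frac1T\sum_{i=1}^T(\E_{\mathcal{H}_i}[F]-\E_{\mathcal{H}_{i-1}}[F])$, and this sum telescopes.
\end{proof}

\subsection{Noise Vectors That Differ by a Codeword}

The product of the hidden codewords is supported on the coordinates where all of them equal $1$. Adding it to $\bnu_\pi$ thus replaces $\pi(\mathbf{1})$ by $1-\pi(\mathbf{1})$ and leaves the other values alone. We need this operation to preserve smoothness, even when the mean is as small as $p_0$. To this end, we let the profile decay geometrically with the distance from $\mathbf{1}$.

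\begin{lemma}
\label{lem:profiles}
Let $p_0\leq q^-\leq q^+\leq\frac12$, with $q^+-q^-\leq\epsilon2^{-T}$. There are $p$-smooth profiles $\pi^-$ and $\pi^+$, with means $q^-$ and $q^+$, such that
\begin{equation}
\label{eq:pair}
\pi^+(\mathbf{1})=1-\pi^-(\mathbf{1})\qquad\text{and}\qquad\pi^+(\mathbf{u})=\pi^-(\mathbf{u})\ \text{ for all }\mathbf{u}\neq\mathbf{1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $z(\mathbf{u})$ be the number of zeros in $\mathbf{u}$. Define a profile $\tau$ by
\[
\tau(\mathbf{1})=\tfrac12,\qquad\tau(\mathbf{u})=(1-p)\,\theta^{z(\mathbf{u})}\quad\text{for }\mathbf{u}\neq\mathbf{1}.
\]
Note that $\frac12\leq1-p=\frac{1+\epsilon}{2}$ and $\frac{1+\theta}{2}=\frac{1}{1+\epsilon}$. By the choice of $T$ in \eqref{eq:T},
\[
\overline{\tau}\leq(1-p)\left(\frac{1+\theta}{2}\right)^T=\frac12(1+\epsilon)^{-(T-1)}\leq p_0.
\]
Hence there is an $s\in[0,1]$ for which $\rho:=(1-s)\tau+\frac s2$ has mean $\frac12(q^-+q^+)$. Put $\eta:=2^{T-1}(q^+-q^-)$, so that $0\leq\eta\leq\epsilon/2$, and define
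\[
\pi^\pm(\mathbf{1}):=\tfrac12\pm\eta,\qquad\pi^\pm(\mathbf{u}):=\rho(\mathbf{u})\quad\text{for }\mathbf{u}\neq\mathbf{1}.
\]
Then \eqref{eq:pair} holds. Since $\rho(\mathbf{1})=\frac12$, the means are $\overline{\rho}\pm\eta2^{-T}=q^\pm$.

It remains to check \eqref{eq:smooth}. First consider two neighbouring points, neither of which is $\mathbf{1}$. The values of $\tau$ there are $t$ and $\theta t$, for some $t\leq p$. The inequalities $\theta t\geq\theta\cdot t$, $t\geq\theta\cdot\theta t$ and $1-\theta t\geq\theta(1-t)$ are clear. The fourth one holds because
\[
(1-t)-\theta(1-\theta t)=(1-\theta)\left(1-\frac{t}{1-p}\right)\geq0.
\]
The constant function $\frac12$ also satisfies \eqref{eq:smooth}, and convex combinations preserve these inequalities. So they hold for $\rho$, and hence for $\pi^\pm$, at this pair of points.

Now consider $\mathbf{1}$ and one of its neighbours. The two values are $\frac12\pm\eta$ and $(1-s)p+\frac s2$, and both lie in $[p,1-p]$. Any $t,t'\in[p,1-p]$ satisfy $t\geq p=\theta(1-p)\geq\theta t'$. The same applies to $1-t$ and $1-t'$, which lie in the same interval.
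\end{proof}

\begin{lemma}
\label{lem:couple}
Let $\pi^-$ and $\pi^+$ satisfy \eqref{eq:pair}. If $\mathbf{C}$ is uniform on $\RM(m,R)$ and independent of the noise and its hidden codewords, then $\mathbf{C}\oplus\bnu_{\pi^-}$ and $\mathbf{C}\oplus\bnu_{\pi^+}$ have the same law.
\end{lemma}
\begin{proof}
Let $\mathbf{P}$ be the coordinatewise product of the $T$ hidden codewords of $\bnu_{\pi^-}$. Conditioning on these codewords and using \eqref{eq:pair}, we see that $\bnu_{\pi^-}\oplus\mathbf{P}$ has the law of $\bnu_{\pi^+}$. By (P1), $\mathbf{P}\in\RM(m,R)$. Hence $\mathbf{C}\oplus\mathbf{P}$ is uniform on $\RM(m,R)$ and independent of the pair $(\mathbf{P},\bnu_{\pi^-})$. The lemma follows from the identity
\[
\mathbf{C}\oplus\bnu_{\pi^-}=(\mathbf{C}\oplus\mathbf{P})\oplus(\bnu_{\pi^-}\oplus\mathbf{P}).\qedhere
\]
\end{proof}

We now use these pairs of profiles to move from $p_0$ to $\frac12$ in small steps.

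\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let
\[
J:=\left\lceil\frac{(1-2p_0)\,2^{T-1}}{\epsilon}\right\rceil,\qquad
q_j:=p_0+\frac jJ\left(\frac12-p_0\right)\quad(0\leq j\leq J).
\]
Then $q_j-q_{j-1}\leq\epsilon2^{-T}$. For $j\in[J]$, let $\pi_j^-$ and $\pi_j^+$ be the profiles of Lemma~\ref{lem:profiles} with means $q_{j-1}$ and $q_j$. The test $\mathsf{B}$ is given in Algorithm~\ref{alg:test}.

Let $F(\mathbf{e}):=\Pr[\mathsf{A}(\mathbf{C}\oplus\mathbf{e})=1]$, where $\mathbf{C}$ is uniform on $\RM(m,R)$. Let $f(q)$ be the expectation of $F$ under $\Ber^{\otimes N}(q)$. The hypothesis on $\mathsf{A}$ is that $f(p_0)-f(\frac12)\geq\alpha$. By Lemma~\ref{lem:couple}, we may define
\[
b_j:=\E[F(\bnu_{\pi_j^-})]=\E[F(\bnu_{\pi_j^+})].
\]
Fix $j$. By Lemma~\ref{lem:hybrid}, the advantage of $\mathsf{B}$ given $\sigma=+$ is $(b_j-f(q_j))/T$. Given $\sigma=-$, the answer of $\mathsf{A}$ is complemented, so the advantage is $(f(q_{j-1})-b_j)/T$. When we average over $\sigma$, the term $b_j$ cancels. The advantage of $\mathsf{B}$ is therefore exactly
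\[
\frac{1}{2TJ}\sum_{j=1}^J\big(f(q_{j-1})-f(q_j)\big)=\frac{f(p_0)-f(\frac12)}{2TJ}.
\]
Since $J\leq2^{T-1}/\epsilon+1\leq2^T/\epsilon$, this is at least $\epsilon\alpha/(T2^{T+1})$.

For the running time, note that $T\leq m$, so a profile has at most $N$ values. Also, \eqref{eq:T} gives $T-1\geq(1-2p_0)/\epsilon$, so $J\leq T2^{T-1}\leq N^2$. A uniformly random codeword is obtained by evaluating a polynomial with random coefficients. Thus $\mathsf{B}$ takes $N^{O(1)}$ steps besides its call to $\mathsf{A}$.
\end{proof}

\begin{algorithm}[t]
\caption{The test $\mathsf{B}$ for $\RM(m,r)$ over the $\BSC(p)$}
\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Test}{$\mathbf{Y}$}
\State Pick $j\in[J]$ and $\sigma\in\{+,-\}$ independently and uniformly.
\State Set $\mathbf{E}\gets\textsc{Simulate}(\mathbf{Y},\pi_j^\sigma)$.
\State Draw $\mathbf{C}$ uniformly from $\RM(m,R)$, and set $b\gets\mathsf{A}(\mathbf{C}\oplus\mathbf{E})$.
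\State Return $b$ if $\sigma=+$, and $1-b$ otherwise.
\EndProcedure
\end{algorithmic}
\end{algorithm}

This section used only linearity and (P1). Hence the bound on the advantage in Theorem~\ref{thm:test} holds for any two binary linear codes such that the code tested by $\mathsf{A}$ contains all products of $T$ codewords of the other.

\section{From Tests to Decoders}
\label{sec:decode}

Let $\mathsf{B}$ be any test with advantage $\beta>0$ for $\RM(m,r)$ over the $\BSC(p)$. We first obtain from $\mathsf{B}$ a slightly biased vote on one codeword symbol. We then aggregate many independent votes in a longer code. Both procedures appear in Algorithm~\ref{alg:decode}.

\begin{algorithm}[t]
\caption{The decoder for $\RM(M,r)$ over the $\BSC(p)$}
\label{alg:decode}
\begin{algorithmic}[1]
\Procedure{Vote}{$\mathbf{Y}$}\Comment{$\mathbf{Y}$ has length $2^m$}
\State Draw $\mathbf{a}\in\{0,1\}^m$, $\mathbf{G}\in\RM(m,r)$ and $\mathbf{U}\in\{0,1\}^N$ independently and uniformly.
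\State Set $Z_{\mathbf{x}}\gets Y_{\mathbf{x}\oplus\mathbf{a}}\oplus G_{\mathbf{x}}$ if $\mathbf{x}$ strictly precedes $\mathbf{a}$, and $Z_{\mathbf{x}}\gets U_{\mathbf{x}}$ otherwise.
\State Return $(2\,\mathsf{B}(\mathbf{Z})-1)\cdot(U_{\mathbf{a}}\oplus G_{\mathbf{a}})^\pm$.
\EndProcedure
\Procedure{Decode}{$\mathbf{Y}$}\Comment{$\mathbf{Y}$ has length $2^M$}
\For{$\mathbf{z}\in\{0,1\}^M$}
\State For each $\lambda\in\mathbb{F}_{2^{M-m}}$, set $V_\lambda\gets\textsc{Vote}\big((Y_{\mathbf{z}\oplus\ell_\lambda(\mathbf{x})}:\mathbf{x}\in\{0,1\}^m)\big)$.
\State Set $\widehat{C}_{\mathbf{z}}\gets0$ if $\sum_\lambda V_\lambda>0$, and $\widehat{C}_{\mathbf{z}}\gets1$ otherwise.
\EndFor
\State Return $\widehat{\mathbf{C}}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{The Performance of a Single Vote}

\begin{lemma}
\label{lem:vote}
The procedure \textsc{Vote} never reads $Y_{\mathbf{0}}$. For every $\mathbf{c}\in\RM(m,r)$, its output $V\in\{-1,1\}$ on $\mathbf{Y}=\mathbf{c}\oplus\bnu$, with $\bnu\sim\Ber^{\otimes N}(p)$, satisfies
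\[
\E[V\cdot c^\pm_{\mathbf{0}}]=\frac{2\beta}{\epsilon N}.
\]
\end{lemma}
\begin{proof}
The procedure reads $Y_{\mathbf{x}\oplus\mathbf{a}}$ only for $\mathbf{x}\neq\mathbf{a}$, which gives the first claim.

For $0\leq k\leq N$, take a sample from $\mathcal{D}(m,r,p)$, keep its first $k$ coordinates, and replace the rest by independent uniform bits. Let $\phi_k$ be the probability that $\mathsf{B}$ outputs $1$ on this word. Then $\phi_N-\phi_0=\beta$.

Condition on $\mathbf{a}$ being the $k$th point. Put $\widetilde{C}_{\mathbf{x}}:=c_{\mathbf{x}\oplus\mathbf{a}}\oplus G_{\mathbf{x}}$. By (P2) and linearity, $\widetilde{\mathbf{C}}$ is uniform on $\RM(m,r)$. The first $k-1$ coordinates of $\mathbf{Z}$ are those of $\widetilde{\mathbf{C}}$, with independent Bernoulli$(p)$ noise added. Its $k$th coordinate is $\widetilde{C}_{\mathbf{a}}\oplus H$, where $H:=U_{\mathbf{a}}\oplus\widetilde{C}_{\mathbf{a}}$. The bit $H$ is uniform, and it is independent of $\widetilde{\mathbf{C}}$ and the other coordinates of $\mathbf{Z}$ taken together.

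Let $\psi_h:=\Pr[\mathsf{B}(\mathbf{Z})=1\mid H=h]$. A uniform $H$ gives the word that defines $\phi_{k-1}$, while a Bernoulli$(p)$ bit in its place gives the word that defines $\phi_k$. Hence
\[
\phi_k-\phi_{k-1}=(1-p)\psi_0+p\psi_1-\tfrac12(\psi_0+\psi_1)=\tfrac{\epsilon}{2}(\psi_0-\psi_1).
\]
Since $\widetilde{C}_{\mathbf{a}}=c_{\mathbf{0}}\oplus G_{\mathbf{a}}$, we have $V\cdot c^\pm_{\mathbf{0}}=(2\,\mathsf{B}(\mathbf{Z})-1)H^\pm$. The conditional mean of this product is $\psi_0-\psi_1=\frac2\epsilon(\phi_k-\phi_{k-1})$. Averaging over $k\in[N]$ completes the proof.
\end{proof}

\subsection{The Aggregation Step}

Let $M\geq2m$. Identify $\{0,1\}^{M-m}$ linearly with the field $\mathbb{F}_{2^{M-m}}$, and fix an injective linear map $\iota:\{0,1\}^m\to\mathbb{F}_{2^{M-m}}$. The maps used in Algorithm~\ref{alg:decode} are
\[
\ell_\lambda(\mathbf{x}):=(\mathbf{x},\,\lambda\cdot\iota(\mathbf{x}))\in\{0,1\}^M,\qquad\lambda\in\mathbb{F}_{2^{M-m}}.
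\]
Each $\ell_\lambda$ is linear and injective. If $\ell_\lambda(\mathbf{x})=\ell_{\lambda'}(\mathbf{x}')$ with $\lambda\neq\lambda'$, then $\mathbf{x}=\mathbf{x}'$ and $(\lambda-\lambda')\iota(\mathbf{x})=0$, so $\mathbf{x}=\mathbf{0}$. The images of these maps are thus $2^{M-m}$ subspaces, any two of which meet only at the origin.

\begin{proposition}
\label{prop:aggregate}
For every $\mathbf{c}\in\RM(M,r)$ sent over the $\BSC(p)$, the output of \textsc{Decode} satisfies
\[
\Pr[\widehat{\mathbf{C}}\neq\mathbf{c}]\leq2^M\cdot\exp\left(-2^{M-m-1}\left(\frac{2\beta}{\epsilon N}\right)^2\right).
\]
\end{proposition}
\begin{proof}
Fix $\mathbf{z}$. By (P2), the word $(c_{\mathbf{z}\oplus\ell_\lambda(\mathbf{x})}:\mathbf{x}\in\{0,1\}^m)$ lies in $\RM(m,r)$, and its symbol at $\mathbf{0}$ is $c_{\mathbf{z}}$. As $\ell_\lambda$ is injective, the noise on this word is i.i.d. By Lemma~\ref{lem:vote}, each $V_\lambda c^\pm_{\mathbf{z}}$ has mean $\mu:=2\beta/(\epsilon N)$.

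No vote reads $Y_{\mathbf{z}}$, and apart from $\mathbf{z}$, different values of $\lambda$ involve disjoint sets of coordinates. Each call also uses fresh randomness. The $2^{M-m}$ votes are therefore independent, and Hoeffding's inequality \cite{hoeffding} gives
\[
\Pr[\widehat{C}_{\mathbf{z}}\neq c_{\mathbf{z}}]
\leq\Pr\Big[\sum_\lambda V_\lambda c^\pm_{\mathbf{z}}\leq0\Big]
\leq\exp\left(-2^{M-m-1}\mu^2\right).
\]
A union bound over $\mathbf{z}$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:decode} with the test $\mathsf{B}$ of Theorem~\ref{thm:test}. Its advantage $\beta$ satisfies
\[
\frac{2\beta}{\epsilon N}\geq\frac{\alpha}{T\,2^{T+m}}.
\]
Substituting this into Proposition~\ref{prop:aggregate} gives the stated error bound. There are $2^M\cdot2^{M-m}$ votes. Each makes one call to $\mathsf{B}$, and hence one call to $\mathsf{A}$, and takes $2^{O(M)}$ further steps.
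\end{proof}

\section{The Loss in the Order}
\label{sec:loss}

The order is divided by $T$ because the product of the hidden codewords has degree $T$ in their symbols. One could use more hidden codewords, other profiles, and another polynomial in place of the product. The next proposition limits what can be gained in this way. Smoothness on $\{0,1\}^S$ is defined by \eqref{eq:smooth}, as before.

\begin{proposition}
\label{prop:loss}
Let $g:\{0,1\}^S\to\{0,1\}$ be a nonconstant function of degree $D$ over $\mathbb{F}_2$. Let $\pi^-,\pi^+:\{0,1\}^S\to[0,1]$ be $p$-smooth, with $\pi^+=\pi^-$ where $g=0$, and $\pi^+=1-\pi^-$ where $g=1$. If either profile has mean at most $p_0$, then
\[
D+1\geq\frac{\ln\frac{1}{2p_0}}{\ln\frac{1+\epsilon}{1-\epsilon}}.
\]
\end{proposition}
\begin{proof}
Fix $\mathbf{u}\in\{0,1\}^S$. The function $\mathbf{v}\mapsto g(\mathbf{u}\oplus\mathbf{v})\oplus g(\mathbf{u})$ is a nonzero multilinear polynomial of degree at most $D$. It equals $1$ at the indicator vector of any of its monomials of least degree. So $g$ is not constant on the Hamming ball of radius $D$ around $\mathbf{u}$. This ball therefore contains neighbours $\mathbf{w}_0,\mathbf{w}_1$ with $g(\mathbf{w}_0)=0$ and $g(\mathbf{w}_1)=1$.

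One of $\pi^-(\mathbf{w}_1)$ and $\pi^+(\mathbf{w}_1)$ is at least $\frac12$. By smoothness, $\pi^-(\mathbf{w}_0)=\pi^+(\mathbf{w}_0)\geq\theta/2$. Applying \eqref{eq:smooth} along a shortest path from $\mathbf{w}_0$ to $\mathbf{u}$ gives $\pi^\pm(\mathbf{u})\geq\theta^{D+1}/2$. As $\mathbf{u}$ was arbitrary, $p_0\geq\theta^{D+1}/2$. The claim follows because $\theta=(1-\epsilon)/(1+\epsilon)$.
\end{proof}

For fixed $p_0$ and $\epsilon\to0$, this lower bound is $(\frac12+o(1))\,T$. In this limit, the product is thus optimal among such constructions up to a factor of two.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We showed that any algorithm with an inverse-polynomial advantage for RM codes over one BSC yields a reliable decoder over every binary-input DMC of positive capacity. For fixed channels, the cost is a constant factor in the order and in the number of variables. To determine the growth exponent of the largest efficiently decodable order over BSCs, it is therefore enough to study one crossover probability. An algorithm may be designed for noise as weak as one likes, and a hardness argument may assume noise as strong as one likes.

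The value of this exponent remains open, as does the question in \cite{rl} of achieving a positive rate. Two further questions concern the reduction itself. The first is whether it can be made to preserve a positive rate, which the product of $T$ codewords does not permit. The second is whether one can start from a decoder for the Gaussian channel. The likelihood ratios of that channel are unbounded, so Lemma~\ref{lem:degrade} does not apply to it.

\end{document}
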